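# Sound Statistical Model Checking for Expected Rewards beyond Finite State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation bounds an expected reachability reward from below without any knowledge of the model. The known way to obtain a sound upper bound from syntactic information needs a finite state space. We ask what remains possible with unbounded queues or recursion, and show that the limit lies between one stack and two counters. For probabilistic pushdown automata, we prove that one point of the reward distribution certifies its entire tail. Consequently, the largest sample can stand in for the unknown range. A modified Chow–Robbins rule is also sound after a precomputed burn-in, whose length is optimal up to a constant factor, although no precomputed total number of runs suffices. With two counters, sound upper bounds already fail for a tandem queue whose expected reward is at most 3.

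## 1 Introduction

Statistical model checking (SMC) [21] analyses a probabilistic model by simulating it and evaluating the runs statistically. A procedure is *sound* if its intervals miss the true value no more often than it promises. This is delicate for reachability rewards: the reward $X$ of a path is unbounded, and paths too rare to be sampled may carry most of $x=\mathbb E(X)$.

Budde et al. [6] give two remedies. Sound and converging *lower* bounds, which they call limit-PAC, need no knowledge of the model. For two-sided intervals they use a *bounding set*, a set of paths with bounded reward that accounts for almost all of $x$. They compute one for finite discrete-time Markov chains (DTMCs) from syntactic bounds on the number of states, the probabilities and the rewards. They conjecture that finiteness and almost-sure reachability suffice for other Markovian systems too.

Simulation itself does not need finiteness. A recursive program or a queue of unlimited capacity has a finite description and is easy to run. However, the size of that description no longer limits the tail of $X$. We therefore ask: *for which infinite-state models do syntactic bounds allow sound two-sided SMC, and at what cost?*

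**Our contribution** is the answer in Table 1.

| Models | Precomputed number of runs | Truly sequential | Limit-PAC upper bounds |
|---|---|---|---|
| Finite DTMCs (from [6]) | yes | yes | yes |
| One counter or one stack | **no** (Thm. 4) | **yes** (Thm. 3) | **yes** (Thm. 2) |
| Two counters (Thm. 5) | **no** | **no** | **no** |

*Table 1. Sound SMC for reachability rewards, given syntactic bounds.*

For **one stack** (Sec. 3), the syntax gives a lower bound $h$ on the probability that a run contains any given possible type of rewarded procedure call. We show that if
$$\mathbb P(X>t)\le \frac{h}{100\sqrt t}$$
holds for a *single* $t\ge1$, then the tail of $X$ decays exponentially on the scale $t$. Samples can confirm this condition, so they can certify a bounding set. For absolute error $\varepsilon$ and confidence $1-\delta$, we obtain a sound procedure that uses
$$O\Big(\Big(\frac{\operatorname{Var}(X)}{\varepsilon^2}+\frac x\varepsilon+\frac{\varepsilon+h}{h^2}\Big)\ln\frac4\delta\Big)$$
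runs in expectation. The last summand is optimal up to a constant factor.

For **two counters** (Sec. 4), sound upper bounds fail even if the transition graph is known and entire paths are observed.

**Our focus** is the black-box setting of [6], where a procedure learns about transition probabilities only through a lower bound and through samples. Our procedures see only path rewards and store a constant number of values. Our negative results also cover procedures that see entire paths. We measure cost in runs. The results are theoretical, and the constants are not optimised.

**Related work.** The sequel [7] to [6] treats further statistics, but still gives only lower bounds for unbounded means. Model-based methods such as [16] assume finitely many states. For infinite chains, statistical methods exist for reachability *probabilities* [4], and expected rewards can be computed or certified when the probabilities are known [1, 11, 20].

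Closest to our Theorem 1 is the work of Brázdil et al. [5], whose reduction to branching processes we adapt. They show that the termination time of a pushdown automaton either has an exponential tail, or has infinite mean and a tail of at least $c/\sqrt t$. Their exponential rate depends on the expected times that SMC is meant to find, and $c$ depends on the model. We need a criterion that is uniform over models and can be checked at one point. Such finite-size criteria, and the exponent $1/2$, are familiar from percolation [2, 13].

In statistics, the Chow–Robbins rule [8] is valid only asymptotically. Guaranteed alternatives assume, for example, a known range [10] or a kurtosis bound [14]. Neither is available here. Our impossibility proofs use the indistinguishability argument of Bahadur and Savage [3], applied within one fixed transition graph.

## 2 Background

**Models.** We describe infinite DTMCs by automata with a stack.

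**Definition 1.** A *probabilistic pushdown automaton* (pPDA) has finite sets $Q$ of control states and $\Gamma$ of stack symbols, and an initial *head* in $Q\times\Gamma$. Each head $(s,Z)$ has a reward $R(s,Z)\ge0$ and a distribution over *rules* $(s',\beta)$, where $s'\in Q$ and $\beta$ is a word of at most two symbols. In state $s$ with $Z$ on top of the stack, a step collects $R(s,Z)$, draws a rule, moves to $s'$ and replaces $Z$ by $\beta$.

The case $|\Gamma|=1$ gives one-counter automata, such as a queue with finitely many phases. We assume known bounds on $|Q|$ and $|\Gamma|$, and a lower bound $p$ on the positive rule probabilities. Rewards are scaled so that each is $0$ or at least $1$. We need no upper bound on them.

**Properties.** A path ends when the stack is empty, and $X$ is its total reward. Other goal heads can be handled by an extra control state that empties the stack at no cost. As in [6], we assume that the goal is reached with probability 1. We write $x=\mathbb E(X)$ and $\sigma^2=\operatorname{Var}(X)$, and allow $x=\infty$.

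**Statistical model checking.** A procedure observes independent runs with rewards $X_1,X_2,\dots$. It may stop after a random number $K$ of them and return an interval. We write
$$\hat X_k=\frac1k\sum_{i\le k}X_i,\qquad \hat\sigma_k^2=\frac1k\sum_{i\le k}(X_i-\hat X_k)^2 .$$

Fix $\delta\in(0,1)$. A procedure is **sound** on a class of models if, on each of them, it returns an interval that misses $x$ with probability at most $\delta$. It is **PAC** (probably approximately correct) if it also stops almost surely with half-width at most $\varepsilon$ whenever $x<\infty$.

Mirroring [6], statistics $U_k$ of $k$ runs are **limit-PAC upper bounds** if two conditions hold:

1. $\mathbb P(x\le U_k)\ge1-\delta$ for every $k$.
2. If $x<\infty$ and $\varepsilon>0$, then $\mathbb P(x\le U_k\le x+\varepsilon)\ge1-\delta$ for all large $k$.

## 3 Sound SMC for One Stack

Unlike in the finite case, syntactic bounds alone do not yield a bounding set.

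**Example 1.** The model $M_{h,g}$ takes a first step of reward 0, which ends the path with probability $1-h$. Otherwise it continues with a stack of height one. Every further step has reward 1, raises the stack with probability $(1-g)/2$, and lowers it otherwise. This needs two control states and one symbol, or one state and two symbols.

For $0<g\le1$, the passage time of this random walk has mean $1/g$ and variance $(1-g^2)/g^3$. Hence
$$x=h/g,\qquad \sigma^2\le 2h/g^3=2x^3/h^2. \tag{1}$$
With $h=1/2$ and $g\le1/2$, all probabilities are at least $1/4$, yet $x$ is arbitrarily large. For $g=0$ we have $x=\infty$ and $\mathbb P(X>t)\sim h\sqrt{2/(\pi t)}$.

In this example, very long paths always come with many moderately long ones, which a simulator will see. We show that every pPDA behaves in this way.

### 3.1 Bounding Expected Rewards

Each step of a path starts a *call*, which lasts until the stack first becomes lower than it was before that step. A call consists of its first step and at most two subcalls, so the calls form a tree. The *type* of a call consists of its initial head and its final control state. A call is *active* if its total reward is positive.

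**Definition 2.** For $0<h\le1$, a pPDA is *$h$-visible* if, for every type, the probability that a path contains an active call of that type is either $0$ or at least $h$.

**Lemma 1.** *A pPDA is $h$-visible for*

1. *$h=p^{8^N}$ with $N=|Q|^2|\Gamma|$, in general;*
2. *$h=p^{12|Q|^3}$, if $|\Gamma|=1$;*
3. *$h=p^{2|\Gamma|}$, if $|Q|=1$.*

The proof is in App. A.1. From now on, $h$ is all that we need to know about the model.

**Theorem 1.** *Suppose that an $h$-visible pPDA satisfies $\mathbb P(X>t)\le h/(100\sqrt t)$ for some $t\ge1$. Then $x\le 6t$, and*
$$\mathbb P(X>y)\le 3\,\mathbb P(X>t)\,e^{-y/(1320\,t)}\qquad\text{for all }y\ge t .$$

*Proof (sketch, details in App. A.2).* We explore the tree of active calls in blocks that each account for reward $O(t)$. A block has $O(t)$ branching points. At each of them, both subcalls exceed $t$ with probability at most $10^{-4}/t$. A block thus rarely leaves two expensive calls unexplored, and a suitable weight of the unexplored calls halves in expectation from one generation of blocks to the next.

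Integrating the tail bound gives
$$\mathbb E(X\,\mathbf 1_{X>y})\le3(y+1320t)\,e^{-y/(1320t)} .$$
So $\{X\le y\}$ is an $\varepsilon$-bounding set for an explicit $y$.

**Remark 1.** The condition is sharp up to its constant: by $M_{h,0}$, the theorem fails if $1/100$ is replaced by $0.8$. The theorem can also be applied to the path length $T$, by setting all rewards to 1. It then gives bounding sets for every quantity bounded by a polynomial in $T$, such as the accumulated queue length.

### 3.2 Statistical Methods

**Fixed number of runs.** Methods for bounded distributions need an upper end for the range of $X$. Substituting the largest sample is unsound in general. For pPDAs, one test and one correction term repair it.

**Theorem 2.** *Let $L=\ln(3/\delta)$ and $\hat t=\max\{1,X_1,\dots,X_k\}$. Set*
$$U_k=\hat X_k+\hat t\,\Big(\sqrt{\frac L{2k}}+\frac{4000L}{k}\Big)\quad\text{if }\ \hat t\le\Big(\frac{hk}{100L}\Big)^2,$$
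*and $U_k=\infty$ otherwise. These are limit-PAC upper bounds for every $h$-visible pPDA.*

The proof (App. A.3) uses the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality below $\hat t$ and Theorem 1 above it.

**Example 2.** Take $h=0.01$, $\delta=0.05$ and $k=10^7$. If no sample exceeds $59\,000$, then $U_k$ is finite and exceeds the empirical mean by about $0.0021\,\hat t$.

**Sequential setting.** The Chow–Robbins rule stops once $k$ exceeds a multiple of $\hat\sigma_k^2/\varepsilon^2$. We enlarge the multiple and add two terms.

**Theorem 3.** *There is an absolute constant $\kappa$ with the following property. Let $L=\ln(4/\delta)$, and let $K$ be the first $k$ with*
$$k\ \ge\ L\Big(\frac{24\,\hat\sigma_k^2}{\varepsilon^2}+\frac{\kappa\,\hat X_k}{\varepsilon}+\kappa\,\frac{\varepsilon+h}{h^2}\Big). \tag{2}$$
*Returning $[\hat X_K-\varepsilon,\hat X_K+\varepsilon]$ is a PAC procedure on all $h$-visible pPDAs. If $x<\infty$, then $\sigma<\infty$ and*
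$$\mathbb E(K)\le 2+L\Big(\frac{24\,\sigma^2}{\varepsilon^2}+\frac{\kappa\, x}{\varepsilon}+\kappa\,\frac{\varepsilon+h}{h^2}\Big).$$

*Proof (sketch, details in App. A.4).* By Theorem 1, the tail of $X$ is at least of order $h/\sqrt t$ up to the scale at which it becomes exponential. After the burn-in, this keeps the right-hand side of (2) above $k$ until enough runs have been made for that scale. From then on, the empirical variance and mean concentrate.

Finiteness of $x$ need not be known in advance. If $x=\infty$, the procedure stops with probability at most $\delta$.

### 3.3 Discussion

The variance term in Theorem 3 has the same order as the cost of the unsound Chow–Robbins rule. The second term is of lower order as $\varepsilon\to0$, unless $\sigma=0$. No procedure can avoid the third.

**Theorem 4.** *Let $h\le1/2$. Consider a procedure that is sound on the $h$-visible pPDAs with rewards in $\{0,1\}$ and $x<\infty$, and that almost surely returns a finite upper bound on each of them.*

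1. *On $M_{h,g}$ with $0<g\le1$, it needs $\mathbb E(K)\ge (x/h^2)\ln(1/\delta)$. This holds even if the assumptions are made only for the models $M_{h,g'}$ with $0<g'\le g$.*
2. *Suppose that $\mathbb E(K)\le(\alpha\sigma^2/\varepsilon^2+\alpha x/\varepsilon+B)\ln(1/\delta)$ on the whole class, where $\alpha\ge1$. Then $B\ge(\varepsilon+h)/(8\alpha h^2)$.*

The proof is in App. A.5. By part 1, no precomputed number of runs guarantees even a finite upper bound. Truly sequential methods, which merely save runs on finite DTMCs, are thus necessary here.

**Remark 2.** The exponential and doubly exponential dependence on the syntax in Lemma 1 is also necessary. The proof of part 1 is unchanged if the first step of $M_{h,g}$ is replaced by a reward-free gadget that succeeds with probability $h$.

Requiring $n$ fair coin tosses to succeed gives $h=2^{-n}$, using $n$ states or $n$ symbols. Two control states allow $h=2^{-2^n}$. Start with $Y_n$ on top of the stack, replace each $Y_i$ with $i\ge1$ by $Y_{i-1}Y_{i-1}$, and pop each $Y_0$ with a coin toss. After the first failure, move to a state that empties the stack.

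**Our recommendation** is to pair Theorem 2 with the lower bound DKW-$\mathbb E$-Lower of [6], splitting $\delta$ between them. Theorem 3 identifies the cost of soundness, but our value of $\kappa$ is too large for practical use.

## 4 Limits of Sound SMC for Two Counters

By Theorem 1 and Markov's inequality, a finite mean forces an exponential tail in every pPDA. With two counters, a model with a small mean can instead be arbitrarily close to models with a huge one.

**Example 3.** A *tandem queue* has states $(i,j)\in\mathbb N^2$ and starts in $(1,1)$. It moves to $(i+1,j)$, $(i-1,j+1)$ or $(i,j-1)$ with probabilities $a,b,c\ge1/4$, respectively. The goal is reached when either queue is empty, and $X$ counts the steps. The queue is *balanced* if $a=b=c=1/3$.

**Theorem 5.** *The balanced tandem queue has $x\le3$. Let $u>3$, and let a procedure be sound on all tandem queues with $x\le u$. On the balanced queue, it returns an upper bound below $u$ with probability at most $\delta$.*

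*Proof (sketch, details in App. A.6).* Give the first queue a small upward drift, and the second a much smaller downward drift. Occasionally the first queue escapes, and the second then takes very long to empty. This raises $x$ as far as we like while barely changing the distribution of paths.

Sampling therefore cannot improve on a bound that was known beforehand. Letting $u\to\infty$, a procedure that is sound on all tandem queues with finite $x$ returns *any* finite upper bound on the balanced queue with probability at most $\delta$. For $\delta<1/2$, this gives the last row of Table 1.

The balanced queue is a single parameter value. If the counters may be tested for zero, the failure extends to most parameter values.

**Proposition 1.** *For every $\eta>0$, there is an almost surely terminating two-counter machine with rewards in $\{0,1\}$, a fair coin, and a coin of unknown bias $\vartheta\in[1/4,3/4]$, with the following properties. For all $\vartheta$ we have $x\le1$. For all $\vartheta$ outside a set of measure at most $\eta$, we have $x\le1/4$, but every procedure that is sound on this family returns an upper bound below $1$ with probability at most $\delta$.*

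## 5 Conclusion

A finite state space is not necessary for sound two-sided SMC of expected rewards. With one stack, a heavy tail is visible at every smaller scale, so samples can certify a bounding set that the syntax cannot provide. This requires a truly sequential procedure and a burn-in of order $(\varepsilon+h)h^{-2}\ln(1/\delta)$. With two counters, only the lower bounds of [6] remain available in general. We leave open whether the term $x/\varepsilon$ in Theorem 3 can be removed, and how small the constants can be made.

## References

1. Abdulla, P.A., Ben Henda, N., Mayr, R., Sandberg, S.: Eager Markov chains. ATVA (2006)
2. Aizenman, M., Barsky, D.J.: Sharpness of the phase transition in percolation models. Commun. Math. Phys. 108 (1987)
3. Bahadur, R.R., Savage, L.J.: The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Stat. 27 (1956)
4. Barbot, B., Bouyer, P., Haddad, S.: Beyond decisiveness of infinite Markov chains. FSTTCS (2024)
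5. Brázdil, T., Kiefer, S., Kučera, A., Hutařová Vařeková, I.: Runtime analysis of probabilistic programs with unbounded recursion. J. Comput. Syst. Sci. 81 (2015)
6. Budde, C.E., Hartmanns, A., Meggendorfer, T., Weininger, M., Wienhöft, P.: Sound statistical model checking for probabilities and expected rewards. TACAS (2025). arXiv:2411.00559
7. Budde, C.E., Hartmanns, A., Meggendorfer, T., Weininger, M., Wienhöft, P.: Statistical model checking beyond means: quantiles, CVaR, and the DKW inequality. arXiv:2509.11859 (2025)
8. Chow, Y.S., Robbins, H.: On the asymptotic theory of fixed-width sequential confidence intervals for the mean. Ann. Math. Stat. 36 (1965)
9. Cover, T.M.: On determining the irrationality of the mean of a random variable. Ann. Stat. 1 (1973)
10. Dagum, P., Karp, R., Luby, M., Ross, S.: An optimal algorithm for Monte Carlo estimation. SIAM J. Comput. 29 (2000)
11. Esparza, J., Kučera, A., Mayr, R.: Quantitative analysis of probabilistic pushdown automata: expectations and variances. LICS (2005)
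12. Gessel, I.M., Zeilberger, D.: Random walk in a Weyl chamber. Proc. Amer. Math. Soc. 115 (1992)
13. Hammersley, J.M.: Percolation processes: lower bounds for the critical probability. Ann. Math. Stat. 28 (1957)
14. Hickernell, F.J., Jiang, L., Liu, Y., Owen, A.: Guaranteed conservative fixed width confidence intervals via Monte Carlo sampling. arXiv:1208.4318 (2012)
15. Kaufmann, E., Cappé, O., Garivier, A.: On the complexity of best-arm identification in multi-armed bandit models. J. Mach. Learn. Res. 17 (2016)
16. Kueffner, K., Meggendorfer, T., Weininger, M., Wienhöft, P.: Anytime-valid data-driven verification for MDPs. arXiv:2606.25797 (2026)
17. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. 18 (1990)
18. Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
19. Stirzaker, D.: Tower problems and martingales. Math. Scientist 19 (1994)
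20. Winkler, T., Katoen, J.-P.: On certificates, expected runtimes, and termination in probabilistic pushdown automata. LICS (2023)
21. Younes, H.L.S., Simmons, R.G.: Probabilistic verification of discrete event systems using acceptance sampling. CAV (2002)

## A Proofs

### A.1 Lemma 1

Suppose that an active call of type $A$ is possible, and take a shortest path that contains one. Mark this call and a step of positive reward inside it. A path of $\ell$ steps has probability at least $p^\ell$, so for parts 1 and 2 it suffices to bound $\ell$.

*Part 1.* Divide the calls into three classes: the proper ancestors of the marked call, the other calls that contain the marked step, and the rest. Suppose that a call had a proper descendant of the same type and class. Replacing it by that descendant would give a shorter path with an active call of type $A$. So every branch has at most $3N$ calls, and $\ell<8^N$.

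*Part 2.* By the bound on branches, the stack height is at most $3|Q|^2$. Steps therefore start in at most $3|Q|^3$ different configurations. Split the steps into four intervals: before the marked call, from its first step through the marked step, the rest of the call, and after it.

If two steps of one interval started in the same configuration, we could cut out the loop between them. The marked step would remain inside a call of type $A$, contradicting minimality. Hence $\ell\le12|Q|^3$.

*Part 3.* Types are now symbols. Draw an edge from each symbol to every symbol that its rules can produce. There is a walk of fewer than $2|\Gamma|$ edges from the initial symbol through $A$ to a symbol of positive reward. Almost surely every symbol on the stack is eventually expanded. The call tree thus contains this branch with probability at least $p^{2|\Gamma|}$. ∎

### A.2 Theorem 1

*Reduction to a branching process.* Label each call with its type and with whether it is active. The probability of a call tree is the product of its rule probabilities. The label of a call is determined by its first step and the labels of its subcalls, and these labels also determine whether the subcalls fit together. Given the first step and these labels, the subtrees are therefore independent, with laws that depend only on their labels. So, given the label of its root, the labelled tree is a multi-type branching process.

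Delete all inactive calls. If anything remains, it is a finite branching process with the same total reward. Every node has at most two children, and every leaf has reward at least 1.

Let $\mathbb P_A$ be the law of this process started from type $A$, where $A$ ranges over the types that occur with positive probability. Put
$$q_A=\mathbb P_A(X>t),\qquad m_A=\mathbb E_A\min(X,t),\qquad q=\frac1{100\sqrt t}.$$
Reveal the tree from the root until a node of type $A$ appears. This happens with probability at least $h$, and the subtree of that node has law $\mathbb P_A$. Thus $\mathbb P(X>t)\ge hq_A$, which gives $q_A\le q$.

In particular $q_A<1$, so the reward $R_A$ of the node itself is at most $t$. We obtain
$$1\le m_A\le t,\qquad R_A\le m_A,\qquad tq_A\le m_A. \tag{3}$$
The law of $X$ is a mixture of its laws under the $\mathbb P_A$ and a point mass at 0. It suffices to prove both claims for each $\mathbb P_A$.

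*Blocks.* Start with an *open* root of type $A$. Repeatedly *close* the leftmost open node, collect its reward, and open its children. Let $C$ be the reward collected so far. Let $V$ and $S$ be the sums of $m_B$ and $q_B$, respectively, over the open nodes, where $B$ is the node's type.

Stop when $C+V>3t$ or no node is open, and call the revealed part a *block*. From now on, $C,V,S$ denote the final values, and $\Phi$ is the event $C+V>3t$. Given the block, the subtrees of the open nodes are independent, with laws $\mathbb P_B$.

By (3), $C+V$ starts at no more than $t$ and grows by at most $2t$ per step. Hence the root is always closed, and $C+V\le5t$. Outside $\Phi$, we have $V=S=0$ and $X=C\le3t$.

*Step 1: the probability of $\Phi$.* Condition on a block in $\Phi$. Add to $C$ the rewards of the open subtrees, each truncated at $t$. The result is at most $X$, has mean $\mu=C+V>3t$, and has variance at most $t\mu$. By Cantelli's inequality, it is at most $t$ with probability at most
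$$\frac{t\mu}{t\mu+(\mu-t)^2}\le\frac37 .$$
Therefore $\mathbb P_A(\Phi)\le\frac74q_A$. Outside $\Phi$ we have $C\le\min(X,t)+2t\,\mathbf 1_{X>t}$. Together with $C+V\le5t$, this gives
$$\mathbb E_A V\le9tq_A,\qquad \mathbb E_A(C+V)\le m_A+11tq_A\le12m_A. \tag{4}$$

*Step 2: the mean of $S$.* Call a node *heavy* if its subtree has reward above $t$. Let $J$ be the number of heavy open nodes. Ancestors of heavy nodes are heavy, so at least $J-1$ closed nodes have two heavy children.

Whenever closing a node opens two children, both are heavy with conditional probability at most $q^2$. The number of closed nodes with two children is one less than the number of closed leaves and open nodes together. Each closed leaf contributes at least 1 to $C$, and each open node at least 1 to $V$. Hence
$$\mathbb E_A(J-1)^+\le q^2\,\mathbb E_A(C+V)\le0.0012\,m_A/t .$$

Given the block, list the open nodes in any order. They are heavy independently, with probabilities $r_1,r_2,\ldots\le0.01$ that sum to $S$. The variable $(J-1)^+$ counts the heavy nodes that are preceded by another heavy node.

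If $r_1+\dots+r_{i-1}\ge0.09$, then node $i$ is preceded by a heavy node with probability at least $1-e^{-0.09}>0.08$. The $r_i$ of the remaining nodes sum to at most $0.1$. Thus
$$\mathbb E_A\big((J-1)^+\mid\text{block}\big)\ge0.08\,(S-0.1\cdot\mathbf 1_\Phi).$$
Taking expectations gives
$$\mathbb E_AS\le0.175\,q_A+0.015\,m_A/t. \tag{5}$$

*Step 3: contraction.* Give type $B$ the weight $w_B=m_B+32tq_B$. The open nodes have total weight $W=V+32tS$. By (4) and (5),
$$\mathbb E_AW\le14.6\,tq_A+0.48\,m_A\le w_A/2,\qquad \mathbb E_AC\le w_A .$$
By (3), $W\le33V$, so $C+4W\le660t$. Put $\theta=1/(1320t)$. Since $e^z\le1+\frac43z$ on $[0,\frac12]$,
$$\mathbb E_A\,e^{\theta(C+4W)}\le1+4\theta w_A\le e^{4\theta w_A}. \tag{6}$$

Now start a new block at each open node, and continue in this way. Let $X^{(n)}$ be the reward collected in the first $n$ generations of blocks. Induction on $n$ with (6) gives $\mathbb E_Ae^{\theta X^{(n)}}\le e^{4\theta w_A}$ for all $A$. Since $X^{(n)}\uparrow X$, the same bound holds for $X$. Jensen's inequality yields $\mathbb E_AX\le4w_A\le6t$.

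It also follows that $\mathbb E_A(e^{\theta X}\mid\text{block})\le e^{\theta(C+4W)}\le e^{1/2}$. For $y\ge3t$, the event $X>y$ implies $\Phi$, so
$$\mathbb P_A(X>y)\le\tfrac74q_A\,e^{1/2}e^{-\theta y}\le3q_Ae^{-\theta y}.$$
For $t\le y<3t$, the bound holds because $3e^{-\theta y}\ge1$. ∎

### A.3 Theorem 2

Let $F$ and $\hat F$ be the true and empirical distribution functions, and let $\chi=\sqrt{L/(2k)}$. The one-sided DKW inequality [17] states that $\mathbb P(\sup(\hat F-F)>\chi)\le e^{-2k\chi^2}$ whenever the right-hand side is at most $1/2$. Here it equals $\delta/3$.

Moreover, $\mathbb P(F(X)<v)\le v$ for all $v\in[0,1]$. So $1-F(\hat t)>L/k$ has probability at most $\max(0,1-L/k)^k\le\delta/3$.

Suppose that neither event occurs and that $U_k<\infty$. Then $1-F(\hat t)\le L/k\le h/(100\sqrt{\hat t})$, so Theorem 1 applies with $t=\hat t$. Therefore
$$x=\int_0^{\hat t}(1-F)+\int_{\hat t}^\infty(1-F)\le\hat X_k+\chi\hat t+3960\,\hat t\,\frac Lk\le U_k .$$
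This proves $\mathbb P(x\le U_k)\ge1-2\delta/3$.

If $x<\infty$, Markov's inequality shows that the hypothesis of Theorem 1 holds for some $t$. So $X$ has an exponential tail, $\hat t=O(\log k)$ in probability, and $U_k\to x$ in probability. For large $k$, we thus have $\mathbb P(U_k>x+\varepsilon)\le\delta/3$. ∎

### A.4 Theorem 3

We use the following consequence of Ville's maximal inequality. If $\xi_1,\xi_2,\dots$ are i.i.d. and $\mathbb Ee^{\xi_1}\le e^{-\beta}$ with $\beta\ge0$, then
$$\mathbb P(\exists n\ge n':\ \xi_1+\dots+\xi_n\ge0)\le e^{-\beta n'}. \tag{7}$$

*The scale of $X$.* Soundness is trivial for $x=0$. Otherwise $\mathbb P(X\ge1)\ge h$. Let
$$t^*=\inf\{t\ge1:\ \mathbb P(X>t)\le h/(400\sqrt t)\}.$$
By Markov's inequality and Theorem 1, $t^*$ is finite exactly when $x$ is. In either case,
$$\mathbb P(X>y)\ge\frac h{400\sqrt{\max(y,1)}}\qquad\text{for }0<y<t^*. \tag{8}$$

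If $t^*$ is finite, the infimum is attained, and Theorem 1 applies both at $t^*$ and at $t=16t^*$. Hence $\sigma<\infty$ and $x\le6t^*\le t/2$. Chebyshev's inequality gives $\mathbb P(X>t)\le4\sigma^2/t^2$.

Put $D=X-x$. We have $|D|\le t$ on $\{X\le t\}$ and $|D|\le X$ elsewhere. Integrating the tail bound of Theorem 1 therefore gives an absolute constant $c_0$ with
$$\mathbb E\big(|D|^j e^{|D|/(2640t)}\big)\le c_0\,t^{j-2}\sigma^2\qquad(j=3,4).$$
Since $e^z\le1+z+z^2/2+|z|^3e^{|z|}/6$, there is an absolute constant $c_1\ge1$ such that $\Lambda=c_1t^*$ satisfies
$$\mathbb ED^4\le\Lambda^2\sigma^2,\qquad \mathbb Ee^{\lambda D}\le e^{\lambda^2\sigma^2}\quad\text{for }|\lambda|\le1/\Lambda. \tag{9}$$
Set $\kappa=(400\cdot262\,c_1^2)^2$ and $k_1=14c_1Lt^*/\varepsilon$, which may be infinite.

*Step 1: $\mathbb P(K<k_1)\le\delta/4$.* We always have $K\ge n_0:=\lceil\kappa L(\varepsilon+h)/h^2\rceil$. For each $j\ge0$ with $n_j:=2^jn_0<k_1$, let $y_j=\varepsilon n_j/(14c_1L)$, so that $y_j<t^*$. Let $H_j$ count the first $n_j$ samples that exceed $y_j$. By (8),
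$$\mathbb EH_j\ge\frac1{400}\min\Big(n_jh,\ h\sqrt{14c_1Ln_j/\varepsilon}\Big)\ge\frac{2^{j/2}\sqrt\kappa\,L}{400}=262\,c_1^2\,2^{j/2}L .$$
Chernoff's bound gives $\mathbb P(H_j<131c_1^2L)\le e^{-\mathbb EH_j/8}\le e^{-(j+2)L}$. These probabilities sum to at most $e^{-L}=\delta/4$.

Suppose that $H_j\ge131c_1^2L$, and let $n_j\le k<2n_j$. If $\hat X_k\ge y_j/2$, then $L\kappa\hat X_k/\varepsilon\ge\kappa n_j/(28c_1)>k$. Otherwise $\hat\sigma_k^2\ge H_jy_j^2/(8n_j)$, and
$$\frac{24L\hat\sigma_k^2}{\varepsilon^2}\ge\frac{3H_jn_j}{196c_1^2L}\ge 2n_j>k .$$
In both cases (2) fails. This proves the step, and it settles the case $x=\infty$. From now on, let $x<\infty$ and $k_2=4L\sigma^2/\varepsilon^2$.

*Step 2: $\mathbb P(k_1\le K<k_2)\le\delta/4$.* We may assume $k_1<k_2$, that is, $\sigma^2>3.5\,\Lambda\varepsilon$. The variables $Y_i=(X_{2i}-X_{2i-1})^2/2$ have mean $\sigma^2$. By (9), their second moment is at most $2\Lambda^2\sigma^2$.

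Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we see that $\xi_i=(\sigma^2/2-Y_i)/(4\Lambda^2)$ satisfies the hypothesis of (7) with $\beta=\sigma^2/(16\Lambda^2)$. Moreover $\beta k_1/3\ge L$. So, except with probability $\delta/4$, every $k\ge\max(k_1,2)$ satisfies
$$k\hat\sigma_k^2\ge\sum_{i\le k/2}Y_i>\lfloor k/2\rfloor\frac{\sigma^2}2\ge\frac{k\sigma^2}6 .$$
For such $k$, condition (2) requires $k>k_2$.

*Step 3: accuracy.* Let $k^*=\max(k_1,k_2)$ and $\lambda=2L/(\varepsilon k^*)$. Then $\lambda\le1/\Lambda$ and $\lambda\sigma^2\le\varepsilon/2$. By (9),
$$\mathbb Ee^{\lambda(\pm D-\varepsilon)}\le e^{-\lambda\varepsilon/2}=e^{-L/k^*}.$$
By (7), the probability that $|\hat X_k-x|\ge\varepsilon$ for some $k\ge k^*$ is at most $\delta/2$. Steps 1–3 together prove soundness.

*Number of runs.* Let
$$G_i=L\Big(\frac{24(X_i-x)^2}{\varepsilon^2}+\frac{\kappa X_i}\varepsilon+\kappa\frac{\varepsilon+h}{h^2}\Big).$$
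If (2) fails at $k$, then $k^2<G_1+\dots+G_k$. So $K_n=\min(K,n)$ satisfies $(K_n-1)^2\le\sum_{i\le K_n}G_i$. Jensen's inequality and Wald's identity give $(\mathbb EK_n-1)^2\le\mathbb EK_n\cdot\mathbb EG_1$. Hence $\mathbb EK_n\le\mathbb EG_1+2$, and we let $n\to\infty$. ∎

### A.5 Theorem 4

We use the standard change-of-measure inequality, which combines Wald's identity with data processing (cf. [15, Lemma 1]). Let $P,P'$ be the path distributions of two models on which $K$ is almost surely finite. For every event $E$ determined at the time of stopping,
$$\mathbb E_P(K)\cdot\mathrm{KL}(P\,\|\,P')\ge\mathrm{kl}\big(P(E),P'(E)\big),$$
where $\mathrm{kl}$ is the binary relative entropy.

Take $P'$ from $M_{h,g'}$, and let $E$ be the event that the returned upper bound is below $h/g'$. Soundness gives $P'(E)\le\delta$. For fixed $P$, we have $P(E)\to1$ as $g'\to0$. The right-hand side thus has lower limit at least $\ln(1/\delta)$.

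*Part 1.* Take $P$ from $M_{h,g}$, and let $g'\le g$. Each rewarded step contributes to $\mathrm{KL}(P\|P')$ at most its $\chi^2$-divergence, which is $(g-g')^2/(1-g'^2)\le g^2$. A path has $x$ such steps in expectation. So $\mathrm{KL}(P\|P')\le xg^2=h^2/x$.

*Part 2.* First take $P$ from the model whose first step always ends the path. Then $x=\sigma=0$ and $\mathrm{KL}(P\|P')=-\ln(1-h)\le2h$. Hence $B\ge1/(2h)\ge1$.

Now let $g=2\sqrt\alpha\,h/\varepsilon$. If $g>1$, then $\varepsilon/h^2<2\sqrt\alpha/h\le4\sqrt\alpha B$. Otherwise $M_{h,g}$ has $x=\varepsilon/(2\sqrt\alpha)$, and part 1 together with (1) gives
$$\frac x{h^2}\le\frac x{2h^2}+\frac{\sqrt\alpha}2+B .$$
Thus $\varepsilon/h^2\le2\alpha+4\sqrt\alpha B$. In both cases $\varepsilon/h^2\le6\alpha B$, and adding $1/h\le2B$ finishes the proof. ∎

### A.6 Theorem 5 and Proposition 1

*Indistinguishability.* Consider almost surely terminating models $M_n$ and $M$ on the same transition graph. Suppose that the transition probabilities of $M_n$ converge to those of $M$, and that every $M_n$ has expected reward $u$.

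The probability of each finite path converges. By Scheffé's lemma, the path distributions converge in total variation. A procedure that is sound on all $M_n$ stops within $k$ runs with an upper bound below $u$ with probability at most $\delta$. This inequality passes to the limit $M$, and we then let $k\to\infty$. It remains to construct the models $M_n$.

*Theorem 5.* In one step from $(i,j)$, the product $ij$ changes in expectation by
$$(a-b)j+(b-c)i-b .$$
If $a\le b\le c$, this is at most $-b$, and optional stopping gives $x\le1/b$. In particular, the balanced queue has $x\le3$. (Product martingales of this kind are classical [19].)

As a function of $(a,b,c)$, the value $x=\sum_{n\ge0}\mathbb P(X>n)$ is a sum of non-negative polynomials, so it is lower semicontinuous. If $b<c$, Hoeffding's inequality for the second queue gives $\mathbb P(X>n)\le e^{-n(c-b)^2/2}$. So $x$ is finite and continuous on $\{b<c\}$.

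Next let $a>b=c$ and $\rho=b/a$. The reflection principle [12] suggests the function
$$f(i,j)=j-(i+j)\rho^{\,i}+i\rho^{\,i+j}.$$
Using $a\rho=b$ and $b/\rho=a$, one checks that a step preserves each of its three terms in expectation. Moreover, $f$ vanishes when $i=0$ or $j=0$, and $|f|\le i+j\le2+X$ along a path.

If $x$ were finite, optional stopping and dominated convergence would give $f(1,1)=0$. But $f(1,1)=(1-\rho)^2>0$. Hence $x=\infty$ whenever $a>b=c$.

Now intersect a small ball around the balanced parameters with $\{b<c\}$. This set is convex. It contains points with $a<b<c$, where $x\le1/b<u$. By lower semicontinuity at the points with $a>b=c$, it also contains points with $x>u$. By continuity, it contains a point with $x=u$. Shrinking the ball gives the models $M_n$. ∎

*Proposition 1.* The construction is in the spirit of Cover's test [9]. We may take $\eta$ rational. Effectively enumerate the rationals in $[1/4,3/4]$, and let $O_i$ be the open interval of length $\eta2^{-i}$ centred at the $i$-th of them. Their union $O$ is dense in $[1/4,3/4]$ and has measure at most $\eta$.

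In *stage* $i\ge1$, toss the unknown coin $i^2(i+3)$ times, and form the closed interval of radius $1/i$ around the observed frequency. By Hoeffding's inequality, it misses $\vartheta$ with probability at most $2^{-i-2}$. The stage *succeeds* if this interval lies inside one of $O_1,\dots,O_i$.

The program draws $j\ge1$ with probability $2^{-j}$ and executes stages $1,\dots,j$ at no cost. If stage $j$ is the first to succeed, it takes $2^j$ steps of reward 1. It then stops. Two counters can simulate this program [18].

The expected reward equals the probability that some stage of the infinite sequence succeeds. This is $1$ for $\vartheta\in O$, and at most $\sum_{i\ge1}2^{-i-2}=1/4$ otherwise. Since $O$ is dense, the indistinguishability argument applies at every $\vartheta\notin O$, with $u=1$. ∎
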